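# Minimum-Peak-Cost Flows Over Time Beyond Temporal Repetition: A Min-Max Theorem for Bounded Fleets

Claude

*Autonomous unpublished manuscript*

## Abstract

The peak cost of a flow over time measures how many vehicles or workers it occupies at once. Earlier work optimises it only over temporally repeated flows, which can be arbitrarily far from optimal. We drop this restriction.

Suppose that all arcs have unit cost and that waiting at intermediate nodes is either forbidden or charged like travelling. We prove that, in every $s$-$t$ network, the largest amount that can be sent within time $T$ at peak cost at most $z$ equals
$$\min_{k\in\mathbb N}\ \big((k-1)z+kF(T/k)\big),$$
where $F(H)$ is the classical maximum flow value for time horizon $H$. A fractional or integral flow of given value and minimum peak cost can be assembled from two static minimum-cost flows, and it can be found in strongly polynomial time. The min-max theorem extends to time-dependent budgets, and one flow is optimal for all deadlines simultaneously.

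Neither assumption can be dropped. With any two distinct arc costs, the problem is EXPTIME-complete. With unit costs and free waiting it is NP-hard, and our flow is a 2-approximation.

**Keywords:** Flows over time, Peak cost, Min-max theorem, Earliest arrival flows, Complexity theory

## 1 Introduction

A flow over time moves through a network whose arcs have capacities and transit times [22]. If flow needs vehicles or staff while it is under way, the operator must provide for the busiest moment. Anapolska et al. [2] formalise this requirement as the *peak cost*. Their Minimum-Peak-Cost Flow problem (MPCF) asks to send a given demand within a given time horizon at minimum peak cost.

The basic case is that of unit arc costs. Each unit of flow then occupies one vehicle, which is available again upon delivery, and we seek the smallest sufficient fleet.

The known algorithms and hardness results concern only temporally repeated flows. These flows are easy to describe, but their peak cost can exceed the optimum by an arbitrary factor. The structure and complexity of unrestricted optimal solutions are left open in [2], and they are the subject of this work.

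**Related work.** Ford and Fulkerson obtain a maximum flow over time by temporally repeating one static minimum-cost flow [8]; see [7] for continuous time. Gale shows that one flow can be maximum for all deadlines [10]. Minieka and Wilkinson construct such earliest arrival flows from successive shortest paths [19, 23]. We use their technique of sending flow along paths with backward arcs, which was developed further by Hoppe and Tardos [12] and by Frascaria and Olver [9].

Side constraints tend to destroy tractability. Bounding the total cost is NP-hard [14], and even PP-hard on a fixed graph [13]. Bounding the volume on individual arcs is NP-hard as well [18]. For an infinite horizon, Orlin shows that stationary flows optimise the volume in circulation [20].

For peak cost, the temporally repeated problem (MPC-TRF) is strongly NP-hard for integral flows [2]. Anapolska, Büsing and Schieren extend this result to fractional flows [3]. The fractional problem is polynomial for long horizons and for unit-cost series-parallel networks [2, 3]. These papers leave unit costs on general graphs unresolved, even for temporally repeated flows.

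Our formula has the shape of the service guarantee for window flow control in network calculus [1, 15]. There, a server with a known service curve is given. Here, the routing must be constructed, and we prove that an arbitrary capacitated network attains the bound exactly.

**Our contribution.** Our main results concern unit costs, with waiting forbidden or charged like travelling.

- In Section 4, we prove a min-max theorem for an arbitrary lower semicontinuous budget $z(\theta)$ on the cost at time $\theta$. One flow attains it for all deadlines. A constant budget gives the formula in the abstract.
- In Section 5, we compute a minimum-peak-cost flow in strongly polynomial time, counting rounding as an elementary operation. The flow consists of a temporally repeated flow and at most $|A|+1$ periodic *shuttles*, where $A$ is the arc set. The same algorithm solves the integral problem.

Section 3 shows that these results are at the boundary of tractability: two distinct costs make the problem EXPTIME-complete, and free waiting makes the unit-cost problem NP-hard. Section 5 contains three further results for unit costs. We give a 2-approximation for free waiting, compute the maximum flow value for budgets that change between shifts, and solve fractional MPC-TRF on all graphs.

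## 2 Notation and definitions

We write $[n]=\{1,\dots,n\}$ and $r^+=\max\{r,0\}$. A *network* consists of a digraph $G=(V,A)$ with capacities $u_a\in\mathbb N$, transit times $\tau_a\in\mathbb N_0$ and costs $c_a\in\mathbb N_0$. No arc enters the source $s$ or leaves the sink $t$. All numbers, including the horizon $T\in\mathbb N$ and the demand $D\in\mathbb N$, are encoded in binary.

**Definition 2.1 (Flow over time).** Let $f_a\colon\mathbb R\to[0,u_a]$ be measurable and vanish outside $[0,T-\tau_a]$, for each $a\in A$. Put
$$\Phi_a(\theta)=\int_{-\infty}^{\theta}f_a,\qquad \mathrm{ex}_v(\theta)=\sum_{a\in\delta^-(v)}\Phi_a(\theta-\tau_a)-\sum_{a\in\delta^+(v)}\Phi_a(\theta).$$
Then $f$ is a *flow over time* if $\mathrm{ex}_v\ge0$ and $\mathrm{ex}_v(T)=0$ for all $v\ne s,t$. It is *non-waiting* if $\mathrm{ex}_v\equiv0$ for these nodes. It is *integral* if its rates are integers and change only at integer times.

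The cumulative departures and arrivals are $\mathrm{dep}=-\mathrm{ex}_s$ and $\mathrm{arr}=\mathrm{ex}_t$. The value of $f$ is $|f|=\mathrm{arr}(T)$.

**Definition 2.2 (Peak cost [2]).** The cost at time $\theta$ and the peak cost are
$$c(f,\theta)=\sum_{a\in A}c_a\big(\Phi_a(\theta)-\Phi_a(\theta-\tau_a)\big),\qquad c^{\max}(f)=\max_\theta c(f,\theta).$$
MPCF asks for a flow over time with $|f|\ge D$ and minimum peak cost. We write MPC-NWF for its restriction to non-waiting flows.

Waiting is free in MPCF. If waiting flow keeps its vehicle, the relevant quantity is the *load*
$$\mathrm{load}(\theta)=\mathrm{dep}(\theta)-\mathrm{arr}(\theta).$$
For unit costs, the load equals $c(f,\theta)+\sum_{v\ne s,t}\mathrm{ex}_v(\theta)$. We will minimise the peak load over all flows over time and obtain a non-waiting optimum. This solves the unit-cost problem both with charged and with forbidden waiting.

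For a feasible static $s$-$t$ flow $x$, let $|x|$ be its value and $\tau x=\sum_a\tau_ax_a$. Define
$$F(H)=\max_x\ \big(H|x|-\tau x\big).$$
The function $F$ is convex and non-decreasing, and it vanishes for $H\le0$. For $H\ge0$, it is the maximum value of a flow over time with horizon $H$ [7, 8]. LP duality gives
$$F(H)=\min\Big\{\sum_{a=(v,w)}u_a(\pi_w-\pi_v-\tau_a)^+\ \Big|\ \pi\in\mathbb R^V,\ \pi_s=0,\ \pi_t=H\Big\}.\tag{1}$$
Truncation shows that an optimal $\pi$ can be chosen in $[0,H]^V$. For optimal $x$ and $\pi$ and each arc $a=(v,w)$, complementary slackness states that
$$x_a>0\Rightarrow\tau_a\le\pi_w-\pi_v,\qquad x_a<u_a\Rightarrow\tau_a\ge\pi_w-\pi_v.\tag{2}$$

A *generalised path* $P$ is a simple $s$-$t$ path that may traverse arcs backwards. It has a signed incidence vector $\chi^P\in\{0,\pm1\}^A$ and length $\tau_P=\tau\chi^P$. The signed lengths of its subpaths before and after a node $v$ are $\tau(P|_{s,v})$ and $\tau(P|_{v,t})$.

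**Definition 2.3 (Chain flow).** Let $r\ge0$ be a bounded measurable function that vanishes outside $[0,T-\tau_P]$. The *chain flow* on $P$ with departure rate $r$ has rate $\chi^P_a\,r(\theta-\tau(P|_{s,v}))$ at time $\theta$ on each arc $a=(v,w)$ used by $P$.

A chain flow has zero excess at intermediate nodes, and its load at time $\theta$ is $\int_{\theta-\tau_P}^{\theta}r$. If all prefixes and suffixes of $P$ have non-negative length, its rate on $a$ vanishes outside $[0,T-\tau_a]$. Hence a sum of such chain flows is a non-waiting flow whenever its rates lie in $[0,u_a]$.

A *temporally repeated flow* is obtained from ordinary paths $p$ with $\tau_p<T$ whose weights $y_p$ form a feasible static flow. Each path has departure rate $y_p$ throughout $[0,T-\tau_p)$.

## 3 Complexity of MPCF

We first identify two sources of hardness. The later sections do not depend on this one.

The first reduction uses time points as constraints and pairs of parallel routes as variables, as in [2]. We combine this idea with the linear encoding of Horn clauses [5] and with a periodic description of a computation, cf. [16].

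**Theorem 3.1.** *Fix integers $0\le c_0<c_1$. The decision versions of MPCF and MPC-NWF are EXPTIME-complete, even on series-parallel networks with all arc costs in $\{c_0,c_1\}$.*

*Proof.* Average each $f_a$ over the intervals $[i,i+1)$, $i\in\mathbb Z$. This preserves all excesses and costs at integer times and makes them linear in between. Both problems are therefore linear programmes of size polynomial in $T$ and the input length, so they lie in EXPTIME.

For hardness, fix a deterministic one-tape machine with exponential running time, and take an input of length $n$. Choose $N=2^{\mathrm{poly}(n)}\ge2$ such that the machine halts in fewer than $N$ steps and works strictly inside a tape of $N$ cells. Let halting configurations repeat.

Write the first $N$ configurations consecutively as a word $\omega_0\dots\omega_{M-1}$ with $M=N^2$. Its alphabet $\Gamma$ consists of the tape symbols and the state-symbol pairs. Since the boundary cells stay blank, there is a fixed rule $\mu$ with
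$$\omega_i=\mu(\omega_{i-N-1},\omega_{i-N},\omega_{i-N+1})\qquad(N<i<M).$$
We may assume that the machine rejects exactly if a symbol $\bot$ occurs. Consider the following system in variables $X_\gamma(i)\in[0,1]$, for $\gamma\in\Gamma$ and $0\le i<M$:

- (a) $X_{\omega_i}(i)=1$ for $0\le i\le N$;
- (b) $X_\alpha(i-N-1)+X_\beta(i-N)+X_\gamma(i-N+1)+\big(1-X_{\mu(\alpha,\beta,\gamma)}(i)\big)\le3$ for all $\alpha,\beta,\gamma$ and $N<i<M$;
- (c) $X_\bot(i)=0$ for all $i$.

By induction, (a) and (b) force $X_{\omega_i}(i)=1$ for all $i$. The indicator vector of the word satisfies (a) and (b). Thus the system is feasible exactly if the machine accepts.

We now encode the system in a network. Create $K$ *blocks*: one for each triple in $\Gamma^3$, one for each symbol, and a final one. Give them distinct origins $o\in\{2M,4M,\dots,2KM\}$, and set $T=2M(K+2)$.

A *route of duration* $d\le M$ is a path of transit time $T-d$. *Marking* it at position $b$ means placing an arc of cost $c_1$ and transit time $1$ at distance $b$ from its start. All other arcs cost $c_0$.

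The network is a parallel composition of branches. The branch of $\gamma\in\Gamma$ consists of an entry arc, two parallel routes $\gamma^+$ and $\gamma^-$ of duration $M$, and an exit arc. All its arcs have capacity one, and the entry and exit arcs have transit time zero. Every other branch is a single *auxiliary route* of capacity three. Each block, with its origin $o$, contributes as follows.

- For the block of $(\alpha,\beta,\gamma)$, mark $\alpha^+,\beta^+,\gamma^+$ at $o+N+1,\ o+N,\ o+N-1$, respectively. Mark $\mu(\alpha,\beta,\gamma)^-$ at $o$.
- For the block of $\gamma$, mark $\gamma^-$ at $o$. For each maximal run $\omega_i=\dots=\omega_{i+d-1}=\gamma$ in $\omega_0\dots\omega_N$, add an auxiliary route of duration $d$ marked at $o+i$.
- For the final block, mark $\bot^+$ at $o$, and add an auxiliary route of duration $M$ marked at $o$.

There are $O(n)$ runs, so the construction is polynomial. Let $D$ be the sum of capacity times duration over all branches, and set the peak cost bound to $c_0D+3(c_1-c_0)$.

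A flow of value at least $D$ must enter each branch at full rate during $[0,d)$ and leave it at full rate during $[T-d,T)$. Its average time in the branch is then exactly the transit time, so no flow waits. Marked arcs carry flow only within $[M,T-M]$, when the load equals $D$. The cost bound therefore holds exactly if the volume on marked arcs never exceeds three.

Let $X_\gamma(i)$ be the volume entering $\gamma^+$ during $[i,i+1)$. The volume entering $\gamma^-$ is then $1-X_\gamma(i)$. At time $o+i+1$ with $0\le i<2M$, only the marks of the block with origin $o$ carry flow.

For a triple block, the marked volume at this time is the left-hand side of (b), with out-of-range terms omitted. If a term is omitted, the bound holds automatically. In the other blocks, an auxiliary route uses up the bound at exactly the times needed to enforce (a) and (c).

Hence a feasible flow yields a solution of the system. Conversely, a solution yields a feasible non-waiting flow whose rates are constant on unit intervals. □

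By the time hierarchy theorem, no polynomial algorithm exists for these instances. With unit costs, free waiting is a second obstacle.

**Theorem 3.2.** *MPCF is NP-hard, even with unit costs and capacities on networks formed by internally disjoint $s$-$t$ paths of two arcs each.*

*Proof.* We reduce from Exact Cover by 3-Sets [11]. Let $\mathcal S$ be a family of triples in $U=[3K]$. By adding disjoint triples on new elements, we may assume that $K\ge4$ is even. Put
$$N=K+1,\qquad a_S=\sum_{e\in S}(N+1)^e\quad(S\in\mathcal S\cup\{U\}),\qquad \Lambda=(N+2)a_U.$$
For each $S\in\mathcal S\cup\{U\}$, create two paths, with transit times $(\Lambda+a_S,\Lambda-a_S)$ and $(\Lambda-a_S,\Lambda+a_S)$. Set $T=N\Lambda+1$ and $D=N$, and ask for peak cost at most two.

First, let $S_1,\dots,S_K$ be an exact cover. Put $d_i=a_{S_i}$ for $i\le K$ and $d_N=-a_U$, so that $\sum_id_i=0$. Split job $i$ into a piece of length $\Lambda+d_i$ for one worker and a piece of length $\Lambda-d_i$ for another. The workers use the orders $1,\dots,N$ and $3,\dots,N,1,2$, and each fills $[0,N\Lambda]$ without a break.

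The $j$-th piece of each worker ends within $a_U$ of $j\Lambda$, and the two positions of each job differ by at least two. Thus the two pieces of a job do not overlap. Choose the path whose arcs match these pieces in chronological order. For a piece starting at $\theta$, send flow into its arc at rate one during $[\theta,\theta+1)$. This flow has value $N$, and each worker contributes at most one to the cost at any time.

Now let $f$ have value at least $N$ and peak cost at most two. Put $\varphi_a(i)=\int_i^{i+1}f_a$. Since
$$\sum_{\theta=1}^{T-1}c(f,\theta)=\sum_a\tau_a\Phi_a(T)=2\Lambda|f|\ge2(T-1),$$
every term on the left equals two. Hence $\varphi_a(0)>0$ for some $a$, and
$$\sum_a\varphi_a(\theta)=\sum_a\varphi_a(\theta-\tau_a)\qquad(\theta=1,\dots,T-2).$$
So whenever a used traversal of an arc ends before step $T-1$, another one starts. Following these traversals from step zero expresses $T-1=N\Lambda$ as a sum of transit times. By the choice of $\Lambda$, this sum has exactly $N$ terms.

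We obtain integers $m_S$ with $\sum_{S\in\mathcal S}m_Sa_S=m_Ua_U$, where $|m_U|+\sum_{S\in\mathcal S}|m_S|$ is odd and at most $N$. Comparing digits in base $N+1$ gives
$$\sum_{S\in\mathcal S:\,e\in S}m_S=m_U\qquad(e\in U).$$
Summing over $e$ yields $\sum_{S\in\mathcal S}m_S=Km_U$. As $K$ is even, $m_U$ is odd, and we may assume that it is positive. The bound $N=K+1$ now forces $m_U=1$ and $m_S\ge0$ for all $S$. These coefficients describe an exact cover. □

## 4 A min-max theorem for unit costs

From now on, all arc costs are one. We begin with a form of the classical cut bound.

**Lemma 4.1.** *Every flow over time satisfies $\mathrm{arr}(\theta)\le\mathrm{dep}(\sigma)+F(\theta-\sigma)$ for all $\sigma\le\theta$.*

*Proof.* Let $\pi$ be optimal in (1) for $H=\theta-\sigma$. Since intermediate excesses are non-negative,
$$\mathrm{arr}(\theta)-\mathrm{dep}(\sigma)\le\sum_{v\in V}\mathrm{ex}_v(\sigma+\pi_v)=\sum_{a=(v,w)}\big(\Phi_a(\sigma+\pi_w-\tau_a)-\Phi_a(\sigma+\pi_v)\big).$$
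Each summand on the right is at most $u_a(\pi_w-\pi_v-\tau_a)^+$. □

A *budget* is a lower semicontinuous function $z\colon[0,T]\to\mathbb R_{\ge0}$. As the load at time zero vanishes, we normalise $z(0)=0$. Define
$$W(\theta)=\inf\Big\{\sum_{i=1}^k\big(z(\theta_{i-1})+F(\theta_i-\theta_{i-1})\big)\ \Big|\ k\ge0,\ 0=\theta_0<\dots<\theta_k=\theta\Big\}.\tag{3}$$
We call the $\theta_i$ *checkpoints* and the intervals between them *windows*. A checkpoint sequence acts as a cut: each delivered particle is either under way at a checkpoint or makes its whole trip within one window.

**Theorem 4.2.** *Let $z$ be a budget. Every flow over time with $\mathrm{load}\le z$ satisfies $\mathrm{arr}\le W$ on $[0,T]$. Moreover, there is a non-waiting flow with $\mathrm{load}\le z$ and $\mathrm{arr}(\theta)=W(\theta)$ for all $\theta\in[0,T]$.*

*Proof.* Lemma 4.1 gives
$$\mathrm{arr}(\theta_i)-\mathrm{arr}(\theta_{i-1})\le z(\theta_{i-1})+F(\theta_i-\theta_{i-1}).$$
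Summation proves the upper bound.

For the construction, run the Successive Shortest Path algorithm with arc lengths $\tau$, from the zero flow to a maximum flow. It returns generalised paths $P_1,\dots,P_J$ with amounts $y_j>0$ and lengths $0\le\ell_1\le\dots\le\ell_J$. We use the following standard properties [19, 22, 23].

- (S1) Each $x^{(j)}=\sum_{i\le j}y_i\chi^{P_i}$ is a feasible static flow.
- (S2) $F(H)=\sum_jy_j(H-\ell_j)^+$ for all $H$.
- (S3) If $i\le j$ and $v$ lies on both $P_i$ and $P_j$, then $0\le\tau(P_i|_{s,v})\le\tau(P_j|_{s,v})$ and $0\le\tau(P_i|_{v,t})\le\tau(P_j|_{v,t})$.

*Step 1: The last checkpoint moves forward.* Truncating checkpoint sequences shows that $W$ is non-decreasing. Extending the last window shows that it is Lipschitz with constant $\sum_jy_j$. Put $R=W+z$. Then
$$W(\eta)\le R(\sigma)+F(\eta-\sigma)\qquad\text{for all }\sigma,\eta\in[0,T].\tag{4}$$
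For $\sigma<\eta$ this follows by appending a window, and otherwise by monotonicity.

Splitting off the last window shows that the infimum of the right-hand side over $\sigma\in[0,\eta]$ equals $W(\eta)$. Since $R$ is lower semicontinuous, there is a largest minimiser $\sigma(\eta)\in[0,\eta]$.

We claim that $\sigma(\cdot)$ is non-decreasing. Suppose that $\eta<\eta'$, but $\sigma'=\sigma(\eta')<\sigma=\sigma(\eta)$. Convexity gives
$$F(\eta'-\sigma)+F(\eta-\sigma')\le F(\eta'-\sigma')+F(\eta-\sigma).$$
Adding $R(\sigma)+F(\eta-\sigma)\le R(\sigma')+F(\eta-\sigma')$ shows that $\sigma$ is also a minimiser for $\eta'$. This contradicts the maximality of $\sigma'$.

*Step 2: The flow.* Let $h(\eta)=\eta-\sigma(\eta)$. By (4), the function $\eta'\mapsto R(\sigma(\eta))+F(\eta'-\sigma(\eta))$ lies above $W$ and touches it at $\eta$. Hence, wherever $W$ is differentiable in $(0,T)$, its derivative $\rho(\eta)$ satisfies
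$$\sum_{j:\ \ell_j<h(\eta)}y_j\ \le\ \rho(\eta)\ \le\sum_{j:\ \ell_j\le h(\eta)}y_j.$$
On the remaining null set in $[0,T]$, define $\rho(\eta)$ as the left-hand side. Distribute this rate over the paths in order:
$$\rho_j(\eta)=\min\Big\{y_j,\ \Big(\rho(\eta)-\sum_{i<j}y_i\Big)^+\Big\}.$$
Set $\rho_j=0$ outside $[0,T]$. For $\eta\in[0,T]$, we have $\sum_j\rho_j(\eta)=\rho(\eta)$ and
$$\rho_j(\eta)>0\ \Rightarrow\ \eta-\ell_j\ge\sigma(\eta),\qquad\quad \eta-\ell_j>\sigma(\eta)\ \Rightarrow\ \rho_j(\eta)=y_j.\tag{5}$$

Let $f$ be the sum of the chain flows on the paths $P_j$ with departure rates $\theta\mapsto\rho_j(\theta+\ell_j)$. By (5), these rates vanish outside $[0,T-\ell_j]$. The total arrival rate is $\rho$, so $\mathrm{arr}=W$.

*Step 3: Capacities.* Fix an arc $a=(v,w)$ and a time $\theta$. For each path $P_j$ using $a$, put $\eta_j=\theta+\tau(P_j|_{v,t})$. Then
$$f_a(\theta)=\sum_{j:\ P_j\text{ uses }a}\chi_a^{P_j}\rho_j(\eta_j).$$
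If all terms vanish, there is nothing to prove. Otherwise, let $j$ be the largest index of a non-zero term. Consider $i<j$ such that $P_i$ uses $a$. We show that $\rho_i(\eta_i)=y_i$, except for countably many $\theta$.

By (S3) and (5), we have $0\le\eta_i\le\eta_j\le T$. If $\eta_i=\eta_j$, the claim follows from $\rho_j(\eta_j)>0$ and the definition of the rates. If $\eta_i<\eta_j$, then
$$\eta_i-\ell_i=\theta-\tau(P_i|_{s,v})\ \ge\ \theta-\tau(P_j|_{s,v})=\eta_j-\ell_j\ \ge\ \sigma(\eta_j)\ \ge\ \sigma(\eta_i).$$
If one of these inequalities is strict, (5) gives the claim. Otherwise, $\sigma(\cdot)$ takes the value $\theta-\tau(P_i|_{s,v})$ on an interval of positive length. There are only countably many such values.

For all other $\theta$, we obtain
$$f_a(\theta)=x_a^{(j-1)}+\chi^{P_j}_a\rho_j(\eta_j).$$
This number lies between $x_a^{(j-1)}$ and $x_a^{(j)}$, and hence in $[0,u_a]$. After setting $f_a=0$ at the exceptional times, $f$ is a non-waiting flow.

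*Step 4: The load.* Fix $\theta\in[0,T]$, and let $\eta^*=\sup\{\eta\in[0,T]\mid\sigma(\eta)\le\theta\}$. By (5) and the monotonicity of $\sigma(\cdot)$,
$$\rho_j(\eta)=0\ \text{ for }\eta^*<\eta\le\theta+\ell_j,\qquad \rho_j(\eta)=y_j\ \text{ for }\theta+\ell_j<\eta<\eta^*.$$
Consequently,
$$\mathrm{dep}(\theta)=\sum_j\int_0^{\theta+\ell_j}\rho_j=W(\eta^*)-\sum_jy_j(\eta^*-\theta-\ell_j)^+=W(\eta^*)-F(\eta^*-\theta).$$
By (4), this is at most $W(\theta)+z(\theta)$. Since $\mathrm{arr}(\theta)=W(\theta)$, the load is at most $z(\theta)$. □

For a constant budget, convexity of $F$ makes windows of equal length optimal. This gives the first formula below. Solving it for $z$ gives the second.

**Corollary 4.3.** *The maximum value of a flow over time with horizon $T$ and peak load at most $z$ is*
$$\min_{k\in\mathbb N}\ \big((k-1)z+kF(T/k)\big).\tag{6}$$
*For $D\le F(T)$, the minimum peak load of a flow of value at least $D$ is*
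$$z^*=\max_{k\in\mathbb N}\ \frac1k\Big(D-(k+1)F\big(\tfrac{T}{k+1}\big)\Big)^+.\tag{7}$$
*Both optima are attained by non-waiting flows.*

The flow in Theorem 4.2 may use exponentially many paths. For a single deadline and a constant budget, we next give a compact one.

## 5 Exact and approximate solution approaches

### 5.1 Minimum peak load

For real $\kappa\ge1$, put
$$g(\kappa)=\kappa F(T/\kappa)=\max_x\ \big(T|x|-\kappa\,\tau x\big).$$
We call a maximiser *$\kappa$-optimal*. One minimum-cost flow computation finds an integral maximiser.

Write $\mathrm{val}(x)=T|x|-\tau x$. If $x$ is $\kappa$-optimal and $x'$ is $\kappa'$-optimal with $\kappa<\kappa'$, then
$$\tau x\ge\tau x',\qquad |x|\ge|x'|,\qquad \mathrm{val}(x)\ge\mathrm{val}(x').\tag{8}$$
The first inequality follows by adding the two optimality conditions. The others then follow from the optimality of $x$.

**Definition 5.1 (Shuttle).** Let $Q$ be a generalised path with $\tau_Q>0$. The *shuttle* on $Q$ with rate $y$ and width $\lambda\in[0,\tau_Q]$ is the chain flow with departure rate $y$ on
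$$\{\theta\in[0,T-\tau_Q)\mid\theta\bmod\tau_Q<\lambda\}$$
and zero elsewhere.

A shuttle has load at most $y\lambda$. On an ordinary path, it describes $y\lambda$ vehicles that start a new trip as soon as they finish the previous one.

**Lemma 5.2.** *Let $k\in\mathbb N$, and let $x^-$ and $x^+$ be integral flows that are $(k+1)$-optimal and $k$-optimal, respectively. For every $z\in[\tau x^-,\tau x^+]$, there is a non-waiting flow of peak load at most $z$ and value*
$$B_k(z)=\min\{g(k+1)+kz,\ \ g(k)+(k-1)z\}.$$
*It is the sum of a temporally repeated flow on at most $|A|$ paths and at most $|A|+1$ shuttles. It can be constructed in strongly polynomial time, and it is integral if $z$ is an integer. Furthermore, $B_k(\tau x^\pm)=\mathrm{val}(x^\pm)$.*

*Proof.* Flow-carrying cycles of $x^-$ have length zero by optimality, so we remove them. Decompose $x^-$ into at most $|A|$ ordinary paths $p$ with integer weights $y_p$.

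By (8), we can decompose $x^+-x^-$ into at most $|A|$ generalised paths $Q$ and cycles, with positive integer weights. We choose the decomposition so that an arc is used forwards only if $x_a^+>x_a^-$, and backwards only if $x_a^+<x_a^-$.

Each component can be added to $x^-$, or subtracted from $x^+$, without losing feasibility. Optimality of both flows implies that the cycles have length zero and that
$$\frac{T}{k+1}\le\tau_Q\le\frac Tk.\tag{9}$$
We discard the cycles. The path weights $y_Q$ satisfy
$$\sum_Qy_Q=|x^+|-|x^-|,\qquad\sum_Qy_Q\tau_Q=\tau x^+-\tau x^-.\tag{10}$$
Take the temporally repeated flow on the paths $p$. On each $Q$, add a shuttle with rate $y_Q$ and a width $\lambda_Q$ to be chosen below.

*Feasibility.* Let $H=T/(k+1)$, and let $\pi\in[0,H]^V$ be optimal in (1). Sum (2) for $x^-$ along subpaths. For nodes $v$ on the respective paths, this gives
$$\tau(p|_{s,v})\le\pi_v\le\tau(Q|_{s,v}),\qquad \tau(p|_{v,t})\le H-\pi_v\le\tau(Q|_{v,t}).$$
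In particular, $\tau_p\le H<T$, and all prefixes and suffixes of $Q$ have non-negative length.

Fix an arc $a=(v,w)$, and put $I_v=[\pi_v,\ T-H+\pi_v)$. Every path $p$ containing $a$ uses it throughout $I_v$. Every shuttle uses it only within $I_v$. Thus the total rate on $a$ lies in $[0,x_a^-]$ outside $I_v$, and between $x_a^-$ and $x_a^+$ inside $I_v$. The flow is therefore feasible. This argument applies to any departure rates of at most $y_Q$ on $[0,T-\tau_Q)$.

*Load and value.* The load is at most $\tau x^-+\sum_Qy_Q\lambda_Q$. By (9), we have $0\le T-k\tau_Q\le\tau_Q$. The interval $[0,T-\tau_Q)$ thus consists of $k-1$ full periods and a remainder of length $T-k\tau_Q$. Hence the flow has value
$$\mathrm{val}(x^-)+\sum_Qy_Q\big((k-1)\lambda_Q+\min\{\lambda_Q,\ T-k\tau_Q\}\big).\tag{11}$$

Start with all widths zero. In a first phase, raise them one after another to $T-k\tau_Q$. In a second phase, raise them one after another to $\tau_Q$. Stop when $\tau x^-+\sum_Qy_Q\lambda_Q=z$, which happens by (10).

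If we stop in the first phase, (11) equals
$$\mathrm{val}(x^-)+k(z-\tau x^-)=g(k+1)+kz.$$
If we stop in the second phase, (10) turns (11) into
$$T|x^+|-k\,\tau x^++(k-1)z=g(k)+(k-1)z.$$
Both expressions are upper bounds by (6), so the value is their minimum $B_k(z)$. At the start and at the end of the process, (11) equals $\mathrm{val}(x^-)$ and $\mathrm{val}(x^+)$, respectively.

*Integrality.* Let $z$ be an integer. At most one width $\lambda_Q$ is fractional, and $y_Q\lambda_Q$ is an integer. Replace this shuttle by two shuttles of widths $\lfloor\lambda_Q\rfloor$ and $\lceil\lambda_Q\rceil$. Give the wider one the integer rate $y_Q(\lambda_Q-\lfloor\lambda_Q\rfloor)$, and give the other one the rest of $y_Q$. Feasibility and the load bound are preserved. So is the value, since (11) is linear in $\lambda_Q$ between consecutive integers. □

It remains to find the right $k$. Algorithm 1 summarises the method.

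> **Algorithm 1: Minimum peak load**
>
> **Input:** a network, a horizon $T$ and a demand $D\le F(T)$.
>
> 1. If $g(T+1)\ge D$, return the temporal repetition of an integral $(T+1)$-optimal flow.
> 2. Find $k\in[T]$, an integral $(k+1)$-optimal flow $x^-$ and an integral $k$-optimal flow $x^+$ with $\mathrm{val}(x^-)<D\le\mathrm{val}(x^+)$.
> 3. Let $z$ be the smallest number with $B_k(z)\ge D$. For the integral problem, round it up.
> 4. Return the flow of Lemma 5.2.

**Theorem 5.3.** *Algorithm 1 returns a non-waiting flow that has minimum peak load among all flows over time of value at least $D$. In particular, it solves MPC-NWF with unit costs on every network. The optimum is $z^*$ for fractional flows and $\lceil z^*\rceil$ for integral flows.*

*The algorithm can be implemented with $O(\log T)$ minimum-cost flow computations. It can also be implemented in strongly polynomial time, using a constant number of rounding operations.*

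*Proof.* Since transit times are integers, a $(T+1)$-optimal flow uses no path or cycle of positive length. Its temporal repetition has value $g(T+1)$ and load zero. This justifies Step 1.

Otherwise, all $(T+1)$-optimal flows have $\mathrm{val}<D$, while all $1$-optimal flows have $\mathrm{val}=F(T)\ge D$. Binary search therefore implements Step 2.

The function $B_k$ is continuous and non-decreasing, with $B_k(\tau x^-)<D\le B_k(\tau x^+)$. Thus $z\in[\tau x^-,\tau x^+]$. This also holds after rounding, because $\tau x^+$ is an integer. Lemma 5.2 now yields a flow of value at least $D$. By (6), no flow with peak load below the unrounded $z$ reaches this value. Integral flows have integer peak load, so the rounded value is optimal for them.

For the strongly polynomial bound, we use Megiddo's parametric search [17], as is done for quickest flows [4]. Let $\kappa^*\in[1,T+1)$ be the largest parameter for which some optimal flow has $\mathrm{val}\ge D$.

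To compare a given $\kappa\ge1$ with $\kappa^*$, compute the largest and smallest $\mathrm{val}$ among the $\kappa$-optimal flows. By (2), these are minimum-cost flow problems. There are three cases.

- If the largest value is below $D$, then $\kappa>\kappa^*$ by (8).
- If the smallest value is at least $D$, then $\kappa<\kappa^*$, because some $\kappa$-optimal flow stays optimal for slightly larger parameters.
- Otherwise, $\kappa=\kappa^*$ by (8).

After testing $\kappa=1$, simulate Orlin's strongly polynomial minimum-cost flow algorithm [21] at the unknown parameter $\kappa^*$. It only adds, subtracts and compares costs, and these are affine in $\kappa$. Each comparison is resolved by testing its critical parameter.

One of the tested parameters must equal $\kappa^*$. Otherwise, a single flow would be optimal on both sides of $\kappa^*$, which contradicts (8) and the definition of $\kappa^*$. Finally, take $k=\lfloor\kappa^*\rfloor$, any integral $(k+1)$-optimal flow, and an integral $k$-optimal flow of largest $\mathrm{val}$. These satisfy Step 2. □

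**Example 5.4.** Take unit capacities, arcs $(s,v),(v,w),(w,t)$ of transit time zero, and arcs $(s,w),(v,t)$ of transit time $L\ge1$. Let $T=2L+1$ and $D=F(T)=2L+2$.

The only temporally repeated flow of this value uses the paths $(s,v,t)$ and $(s,w,t)$ at rate one. Its peak cost is $2L$. In contrast, (7) gives $z^*=1$. An optimal flow repeats the path $(s,v,w,t)$ and adds a shuttle of rate and width one on the generalised path $(s,w,v,t)$. Thus temporal repetition loses an unbounded factor even with unit costs.

### 5.2 Free waiting

Although free waiting makes the problem NP-hard, it saves at most half of the fleet. The proof uses the time-averaging argument of Fleischer and Skutella [6].

**Theorem 5.5.** *The fractional version of Algorithm 1 is a 2-approximation for MPCF with unit costs. More precisely, its ratio is at most $1+1/k$ for any $k$ attaining the maximum in (7).*

*Proof.* We may assume $z^*>0$. Let $f$ have value at least $D$ and peak cost $z$. Then $x_a=\Phi_a(T)/T$ defines a feasible static flow with
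$$T|x|\ge D,\qquad \tau x=\frac1T\int_0^Tc(f,\theta)\,d\theta\le z.$$
Hence $g(k+1)\ge D-(k+1)z$. It follows that $kz^*=D-g(k+1)\le(k+1)z$. □

### 5.3 Budgets that change between shifts

Let integers $0=b_0<\dots<b_r=T$ divide the horizon into *shifts*, with budget $z_l\in\mathbb N_0$ on $(b_{l-1},b_l)$. At a boundary between two shifts, the smaller budget applies, and $z(0)=z(T)=0$. An optimal sequence in (3) can have exponentially many checkpoints. Nevertheless, its value can be found efficiently.

**Theorem 5.6.** *For a budget with $r$ shifts, the maximum value of a flow over time with $\mathrm{load}\le z$ can be computed in polynomial time, using $O(r^3+r^2\log T)$ minimum-cost flow computations.*

*Proof.* By Theorem 4.2, we have to compute $W(T)$. By (S2), $F$ is linear on $[0,1]$. Adjacent windows of total length at most one can thus be merged, and at most $2T$ windows suffice. Allowing repeated checkpoints does not change the infimum, so it is attained by compactness and lower semicontinuity.

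Choose an optimal sequence with the fewest windows and, subject to this, the smallest sum of squared window lengths. Every checkpoint outside $\{b_0,\dots,b_r\}$ is the midpoint of its neighbours. Otherwise, a small move towards that midpoint would preserve optimality, by convexity, and reduce the sum of squares.

Consider consecutive shift boundaries $b_i<b_j$ among those in the sequence. They are separated by $n$ equal windows. We show that there are only $O(r)$ candidates for $n$.

Let $L=b_j-b_i$, and let $l$ be a longest shift within $[b_i,b_j]$. Consider the convex function
$$\psi(\nu)=\nu z_l+\max_x\big(|x|-\nu\,\tau x\big)\qquad(\nu\ge0).$$
It equals $\nu(z_l+F(1/\nu))$ for $\nu>0$, and it is non-decreasing for $\nu\ge1$. Let $\nu^*\in[0,1]$ be its smallest minimiser.

Suppose that $n\ge4r$. The checkpoints strictly inside shift $l$ span $m$ windows, where
$$m\ge n/r-2\ge n/(2r)\ge2.$$
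These windows have total length $S=mL/n$ and contribute $S\psi(m/S)$ to (3). We may replace them by $m-1$ or $m+1$ equal windows. The choice of the sequence therefore implies
$$\psi\big(\tfrac{m-1}S\big)>\psi\big(\tfrac mS\big),\qquad\psi\big(\tfrac{m+1}S\big)\ge\psi\big(\tfrac mS\big).$$
Convexity gives $|m-S\nu^*|\le1$, and hence $|n-L\nu^*|\le n/m\le2r$.

Binary search finds the smallest $n_0\in[L]$ minimising $\psi(n_0/L)$, and $|n_0-L\nu^*|\le1$. We conclude that
$$n<4r\quad\text{or}\quad|n-n_0|\le2r+1.$$

For each pair $i<j$, evaluate these candidates. Each needs one value of $F$ and a count of the equally spaced checkpoints in each shift and on each boundary. Give the pair the cost of its best candidate. Every path from $b_0$ to $b_r$ in the resulting acyclic graph describes a checkpoint sequence, and some path costs no more than our optimal sequence. A shortest path thus has length $W(T)$. □

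### 5.4 Temporally repeated flows on general graphs

Finally, we remove the series-parallel assumption from the unit-cost result of [2, 3]. We use the fact that a temporally repeated flow with unit costs has peak cost $\sum_py_p\min\{\tau_p,T-\tau_p\}$ [2].

**Theorem 5.7.** *Fractional MPC-TRF with unit costs is solvable in polynomial time on every network.*

*Proof.* Consider the following LP over static flows $x',x''$ and a number $\zeta$:
$$\min\ \tau x'+\zeta\quad\text{s.t.}\quad x'+x''\le u,\quad 0\le\zeta\le\mathrm{val}(x''),\quad \mathrm{val}(x')+\zeta\ge D.$$
Given a temporally repeated flow of value at least $D$, put its paths of length at most $T/2$ into $x'$ and the others into $x''$. With $\zeta=\mathrm{val}(x'')$, we obtain a feasible solution whose objective value equals the peak cost.

Conversely, decompose the two flows of an LP solution. Delete all cycles and all paths of length at least $T$. This decreases neither $\mathrm{val}(x')$ nor $\mathrm{val}(x'')$, and it does not increase $\tau x'$. Scale $x''$ down until $\mathrm{val}(x'')=\zeta$, and repeat all remaining paths temporally. The resulting flow has value at least $D$. The paths of $x'$ contribute at most $\tau x'$ to its peak cost, and those of $x''$ contribute at most $\zeta$. □

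## 6 Conclusion

The central features of Ford and Fulkerson's theory survive a bound on the total amount of flow under way. There is a min-max theorem, an earliest arrival flow, and a compact optimal solution that can be computed in strongly polynomial time. Two static flows replace the single one of the classical construction. This solves the minimum-peak-cost problem for unit costs when waiting is forbidden or charged. A second cost value or free waiting makes the problem hard.

Two questions remain open here. For budgets that change between shifts, we compute the optimal value in polynomial time, but we do not give an optimal flow of polynomial size. For unit costs and free waiting, we do not know whether the approximation factor of two can be improved.
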